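# UNBIASED ADAPTIVE ESTIMATION FOR LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct nonlinear estimators of the slope parameters of the linear model which are exactly unbiased for every full-rank design and all i.i.d. errors with a finite mean. If the errors have a fourth moment and the largest leverage tends to zero, one such estimator attains the Cramér–Rao bound without knowledge of the error distribution. Under the same moment condition, a second estimator adapts in standard Gaussian designs with $p/n\to\kappa\in(0,\frac12)$; for log-concave errors it attains the risk of the optimal $M$-estimator. Finally, for smooth, strictly log-concave errors and almost every design with $n-2p\to\infty$, an unbiased estimator tuned to the error distribution attains the minimax prediction risk to within $o(n)$.

*Key words and phrases.* Adaptive estimation, unbiased estimation, Gauss–Markov theorem, Pitman estimator, linear models.

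## 1. Introduction.

Stein (1956) asked when ignorance of the error distribution costs nothing in large samples. Beran (1974), Sacks (1975) and Stone (1975) showed that it costs nothing in estimating a center of symmetry. For the linear model

$$y_i=\alpha+x_i'\gamma+u_i,\qquad i=1,\dots,n, \tag{1.1}$$

with fixed $x_i\in\mathbf R^p$ and independent errors with common distribution $F$, Bickel (1982) showed that the slope $\gamma$ can be estimated adaptively without symmetry. Portnoy and Koenker (1989) did so by combining regression quantiles with estimated weights. These estimators improve on least squares in the limit, but least squares has an exact virtue: it is unbiased whatever the design and whatever $F$. When $F$ is symmetric, unbiasedness follows from sign equivariance. When $F$ is asymmetric that argument is unavailable.

How much efficiency is compatible with unbiasedness has recently been debated. Hansen (2022) proposed Gauss–Markov theorems without the linearity requirement. Portnoy (2022) and Pötscher and Preinerstorfer (2024) showed that unbiasedness under all joint error laws already forces linearity; see also Lei and Wooldridge (2022). For i.i.d. errors, Pötscher and Preinerstorfer gave an example in which a nonlinear unbiased estimator beats least squares. To our knowledge the size of the possible gain has not been determined in this literature.

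Bias is also a principal obstacle when $p$ grows. For asymmetric errors, the normal limits of Huber (1973), Portnoy (1985) and Mammen (1989) require growth conditions on $p$ if they are to be centered at $\gamma$. For Gaussian designs with $p$ proportional to $n$, Bean, Bickel, El Karoui and Yu (2013) found the optimal $M$-estimator for known log-concave $F$.

Call $T$ *unbiased* if $ET=\gamma$ for all $\alpha$, all $\gamma$ and **every** $F$ with a finite mean, the design being held fixed. In this paper we show, in three settings, that this requirement entails no loss to first order.

1. Section 2 constructs an unbiased estimator, not depending on $F$, whose covariance attains the Cramér–Rao bound under Conditions X and F below.
2. Section 3 treats standard Gaussian designs with $p/n\to\kappa\in(0,\frac12)$. Under Cond. F, an unbiased estimator not depending on $F$ attains an explicit limiting risk. For log-concave $F$ it is the optimal risk of Bean et al.
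3. Section 4 treats almost every design with $n-2p\to\infty$, with no restriction on leverage. Under Condition L, an unbiased estimator attains the known-$F$ minimax prediction risk to within $o(n)$. This estimator depends on $F$.

Let $X$ have rows $x_i'$, assume that $[1,X]$ has full column rank, and let $\dot X$ be $X$ with centered columns. Put $Z=\dot X(\dot X'\dot X)^{-1/2}$. Let $H$ be the projection onto the columns of $[1,X]$, let $P=I-H$, and let $\hat\gamma$ be the least squares slope. We absorb the mean of $F$ into $\alpha$ and write $\sigma^2$ for its variance. The Fisher information, possibly infinite, is

$$\mathbf I(F)=\sup_{\psi\in C_c^\infty}\Big(\int\psi'\,dF\Big)^2\Big/\int\psi^2\,dF \tag{1.2}$$

[Huber (1981), Chapter 4]. We write $|\cdot|$ for the Euclidean norm of an array, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2$ norm. Scalar functions act on vectors coordinatewise.

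CONDITION X. $h=\max_iH_{ii}\to0$.

CONDITION F. $\sigma^2>0$ and $\int x^4\,dF<\infty$.

CONDITION L. $F$ has a density $e^{-\rho}$, with $\rho'$ Lipschitz and strictly increasing.

Since $h\ge(p+1)/n$, Condition X implies $p=o(n)$, and for balanced designs it is equivalent to this. Condition F requires no density. Unlike the condition of Portnoy and Koenker, however, it excludes Cauchy errors.

Our methods are based on *pairings*, that is, permutation matrices $\pi$ with $\pi^2=I$. Let $H_\pi$ be the projection onto the columns of $[1,X,\pi X]$, and let $P_\pi=I-H_\pi$. Call a function $g$ *$\pi$-odd* if $g(\pi v)=-g(v)$.

LEMMA 1.1. *Let $T$ be a linear unbiased estimator of $\gamma$ plus finitely many terms $g_k(P_{\pi_k}y)$, where each $g_k$ is measurable, $\pi_k$-odd and of at most linear growth. Then $T$ is unbiased, and $T-\gamma$ is a function of $u$ alone.*

PROOF. We have $P_\pi y=P_\pi u$. Since $\pi$ preserves the range of $H_\pi$, it commutes with $P_\pi$. Since $\pi u$ is distributed as $u$, the integrable variable $g(P_\pi u)$ is distributed as its negative. □

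Permuted copies of the design were used to obtain exact tests by Lei and Bickel (2021), Guan (2024) and Wen, Wang and Wang (2025), and we borrow the device from them. A single pairing loses information. Our task is to recover it by linear combination.

## 2. The adaptive estimator.

Let $\chi_1,\chi_2,\dots$ enumerate the functions $\cos(\omega x)/(1+\omega^2)$ and $\sin(\omega x)/(1+\omega^2)$, for positive rational $\omega$. Each is bounded by 1, as are its first two derivatives. For a distribution $G$ with mean zero and finite variance, put

$$\varphi_l(x)=\chi_l(x)-\int\chi_l\,dG-x\int\chi_l'\,dG .$$

Given an integer $m$, let $w(G)\in\mathbf R^m$ attain

$$v_m(G)=\min_w\Big\{\int\Big(x+\sum_{l\le m}w_l\varphi_l(x)\Big)^2dG+\frac{|w|^2}m\Big\}, \tag{2.1}$$

and put $\Phi_G(x)=x+\sum_lw_l(G)\varphi_l(x)$. This is a series approximation to the normalized score, in the manner of Cox (1985) and Newey (1988). Note that $\int\Phi_G\,dG=0$ and $\int\Phi_G'\,dG=1$.

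Take $m=1+\lfloor\log(1/h)\rfloor$ and $\pi_0=I$. Choose pairings $\pi_1,\dots,\pi_m$ to minimize

$$\epsilon_m=\max_{0\le l<k\le m}\|Z'\pi_k\pi_lZ\|.$$

Let $r_k=P_{\pi_k}y$, and let $\hat F_k$ be the empirical distribution of its coordinates. Let $\hat w_k$ be the projection of $w(\hat F_k)$ onto the ball of radius $m$. Define

$$T_n=\hat\gamma+\frac1m\sum_{k=1}^m\sum_{l=1}^m\hat w_{kl}\,(\dot X'\dot X)^{-1}\dot X'(I-\pi_k)\chi_l(r_k). \tag{2.2}$$

THEOREM 2.1. *The estimator (2.2) is unbiased for every design. Under Conditions X and F,*

$$\big\|(\dot X'\dot X)^{1/2}\operatorname{Cov}(T_n)(\dot X'\dot X)^{1/2}-I/\mathbf I(F)\big\|\to0,$$

*and for any unit vectors $c=c_n$,*

$$c'(\dot X'\dot X)^{1/2}(T_n-\gamma)\to_D\mathbf N(0,1/\mathbf I(F)).$$

*Here $1/\infty=0$.*

The theorem will be proved after four lemmas. Constants $C$ may depend on $F$, but not on the design.

LEMMA 2.1. *$1/\mathbf I(G)\le\int\Phi_G^2\,dG\le v_m(G)\le\int x^2dG$, and $v_m(G)\downarrow1/\mathbf I(G)$ as $m\to\infty$.*

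PROOF. The first inequality follows by applying (1.2) to smooth cutoffs of $\Phi_G$. The other inequalities, and monotonicity in $m$, are immediate.

Take $\psi\in C_c^\infty$ with $\int\psi'dG=1$ and $\int\psi^2dG$ close to $1/\mathbf I(G)$. Periodize $\psi$ with a long period and take Fejér means. This gives trigonometric polynomials $\chi$ with rational frequencies such that $\chi\to\psi$ and $\chi'\to\psi'$ boundedly and pointwise. The corresponding function in (2.1) is $\chi-\int\chi\,dG+(1-\int\chi'dG)x$. It converges to $\psi-\int\psi\,dG$ in $L^2(G)$. For each fixed $\chi$ the penalty vanishes as $m\to\infty$. □

The next lemma uses the following result of Marcus, Spielman and Srivastava (2018, 2022). Let $A,B$ be symmetric $N\times N$ matrices with $A1=B1=0$. Let $G_A(x)$ be the average of $1/(x-\lambda)$ over the eigenvalues $\lambda$ of $A$ on $1^\perp$, and let $K_A$ be its inverse to the right of those eigenvalues. Then there is a permutation matrix $\tau$ such that, on $1^\perp$,

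$$\lambda_{\max}(A+\tau B\tau')\le K_A(s)+K_B(s)-1/s\quad\text{for all }s>0. \tag{2.3}$$

LEMMA 2.2. *For $n\ge4$, $\epsilon_m\le C\sqrt{mh}$. If $\epsilon_m\le\frac12$, the diagonal entries of each $H_{\pi_k}$ are at most $4h$.*

PROOF. First let $A,B$ in (2.3) be projections of rank at most $\theta(N-1)$. Then $G_A(1+\sqrt\theta)\le1+\sqrt\theta$, and likewise for $B$. With $s=1+\sqrt\theta$, the bound (2.3) is therefore at most $1+3\sqrt\theta$. A sum of two projections with nonzero product has largest eigenvalue equal to 1 plus the norm of the product. Hence

$$\|A\tau B\|\le3\sqrt\theta. \tag{2.4}$$

Put $N=\lfloor n/2\rfloor$. There are disjoint sets $J_1,J_2$ of $N$ rows with $|Z_{J_1}'1|^2+|Z_{J_2}'1|^2\le2p$, since this holds on average over a random choice.

Suppose $\pi_0,\dots,\pi_{k-1}$ have been chosen. Let $A$ project onto the span of the centered columns of the matrices $(\pi_lZ)_{J_1}$, $l<k$, and define $B$ similarly from $J_2$. Both have rank at most $mp$. Let $\pi_k$ exchange $J_1$ and $J_2$ by the permutation in (2.4). For $W=\pi_lZ$, $l<k$,

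$$Z'\pi_kW=Z_{J_1}'\tau W_{J_2}+Z_{J_2}'\tau'W_{J_1},$$

apart from a term of norm at most $\sqrt h$ when $n$ is odd. Separating the column means bounds each displayed term by $3\{mp/(N-1)\}^{1/2}+(2p/N)^{1/2}$. Since $p\le nh$, the first assertion follows.

If $\epsilon_m\le\frac12$, the matrix $[Z,\pi_kZ]$ is orthogonal to 1 and its Gram matrix is at least $I/2$. Its rows have squared norm at most $2(h-1/n)$, which gives the second assertion. □

LEMMA 2.3. *Let $M$ be an orthogonal projection with $M_{ii}\le\eta\le1$. Let $|\chi'|,|\chi''|\le1$ and $d=E\chi'(u_1)$. Under Condition F, for every $a\in\mathbf R^n$,*

$$\operatorname{Var}\big(a'\{\chi(u-Mu)-\chi(u)+dMu\}\big)\le C\eta|a|^2 .$$

PROOF. Call the variable $Y$. Put

$$e=Mu,\qquad r=u-e,\qquad b_i=a_i\{\chi'(r_i)-d\},\qquad t_j=\sum_iM_{ij}^2|a_i|.$$

The symmetric matrix $(M_{ij}^2)$ has row sums at most $\eta$, so $|t|\le\eta|a|$.

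Write $b$ as the sum of the vector with entries $a_i\{\chi'(u_i)-d\}$ and a remainder. The first vector has independent centered entries. The entries of the remainder are bounded by $|a_ie_i|$, and $Ee_i^2\le\sigma^2\eta$. Hence $E|Mb|^2\le C\eta|a|^2$.

Let a superscript $j$ mean that $u_j$ has been replaced by 0, and put $B_j=\sum_{i\ne j}M_{ij}b_i^j$. Use Taylor's formula for the terms with $i\ne j$, and the Lipschitz bound for $i=j$. This gives

$$|Y-Y^j+u_jB_j|\le\tfrac12u_j^2t_j+2|a_j|\big(|e_j^j|+\eta|u_j|\big),$$

$$|B_j-(Mb)_j|\le|u_j|t_j+2\eta|a_j|.$$

Since $B_j$ is independent of $u_j$, the Efron–Stein inequality yields

$$\operatorname{Var}Y\le\sum_jE(Y-Y^j)^2\le C\big(E|Mb|^2+|t|^2+\eta|a|^2\big)\le C\eta|a|^2.\qquad\square$$

LEMMA 2.4. *Under Condition F, if $\epsilon_m\le\frac12$ and $m\ge\sigma^2$, then $E|\hat w_k-w(F)|\le Cm^3h^{1/4}$.*

PROOF. We have $E|r_k-u|^2/n\le4\sigma^2h$ and $1/n\le h$. So the means of $\chi_l$ and $\chi_l'$ under $\hat F_k$ differ from their means under $F$ by at most $Ch^{1/2}$ in $L^2$. Being bounded, they differ by at most $Ch^{1/4}$ in $L^4$. If $\hat\varphi_l$ is formed from $\hat F_k$ and $\varphi_l$ from $F$, it follows that

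$$E|\hat\varphi_l(r_k)-\varphi_l(u)|^2/n\le Ch^{1/2}.$$

Now $w=w(F)$ solves $(\Sigma+I/m)w=-b$, where $\Sigma_{ll'}=\int\varphi_l\varphi_{l'}dF$ and $b_l=\int x\varphi_l\,dF$. By the last display and the fourth moment condition, each entry of the empirical versions $\hat\Sigma,\hat b$ is in error by at most $Ch^{1/4}$ in $L^1$. Also $|w|\le\sigma\sqrt m\le m$ by (2.1). Since $\hat\Sigma$ is nonnegative definite,

$$|\hat w_k-w|\le|w(\hat F_k)-w|\le m\big(|\hat b-b|+m\|\hat\Sigma-\Sigma\|\big).$$

Take expectations. □

PROOF OF THEOREM 2.1. Replacing $r_k$ by $\pi_kr_k$ leaves $\hat w_k$ unchanged, and $(I-\pi_k)\pi_k=-(I-\pi_k)$. Thus the $k$th correction in (2.2) is bounded and $\pi_k$-odd, and Lemma 1.1 applies.

Fix a unit vector $c$. All bounds below are uniform in $c$. Put $z=Zc$, $a_k=(I-\pi_k)z$ and $w=w(F)$, and define

$$S_{kl}=a_k'\chi_l(r_k),\qquad L_{kl}=a_k'\varphi_l(u).$$

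Both have mean zero, the first because it is $\pi_k$-odd. This is why no further condition on the growth of $p$ is needed. Since $H_{\pi_k}a_k=a_k$ and $a_k'1=0$, Lemmas 2.2 and 2.3 give $E(S_{kl}-L_{kl})^2\le Ch$ for small $h$.

Moreover $E|L_k|^4\le Cm^2$ and $|\hat w_k-w|\le2m$. By Lemma 2.4,

$$\|\hat w_k'S_k-w'L_k\|_2\le Cm^{3/2}h^{1/2}+\big(E|\hat w_k-w|^4\,E|L_k|^4\big)^{1/4}\le Cm^2h^{1/16}\to0.$$

With $\bar z=m^{-1}\sum_k\pi_kz$, we therefore have

$$c'(\dot X'\dot X)^{1/2}(T_n-\gamma)=z'\Phi_F(u)-\bar z'\{\Phi_F(u)-u\}+o_{L^2}(1).$$

The middle term has variance at most $4\sigma^2|\bar z|^2\le4\sigma^2(1/m+\epsilon_m)\to0$. The first has variance tending to $1/\mathbf I(F)$, by Lemma 2.1. Finally $\sum_iz_i^4E\Phi_F(u_i)^4\le Cm^4h\to0$, so Liapounov's theorem gives the normal limit. □

## 3. Adaptation with many regressors.

Now let the entries of $X$ be independent standard normal variables, independent of $u$, and let $p/n\to\kappa\in(0,\frac12)$. Write $F_Q=F*\mathbf N(0,Q)$ and

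$$Q^*=\max\{Q\ge0:\ Q\le\kappa/\mathbf I(F_Q)\}. \tag{3.1}$$

The limiting squared error of least squares is $Q_0=\kappa\sigma^2/(1-\kappa)$. Since $1/\mathbf I(F_Q)\le\sigma^2+Q$, we have $Q^*\le Q_0$, with equality only for normal $F$. For log-concave $F$, $Q^*$ is the unique root of $Q\mathbf I(F_Q)=\kappa$. This is the optimal $M$-estimation risk of Bean et al. (2013).

THEOREM 3.1. *For any such sequence $p=p(n)$ there are estimators $T_n$, not depending on $F$, which are unbiased conditionally on every $X$ and satisfy $|T_n-\gamma|^2\to Q^*$ in probability for every $F$ satisfying Condition F.*

The columns $\pi X$ are no longer negligible. Averaged over pairings, they act like the random perturbation of the responses used by Portnoy and Koenker, but with a variance that does not vanish. We undo their effect by deconvolving the score, as with the corrected scores of Stefanski (1989).

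*The scores.* Fix $m$, and put $R_0=\kappa\sigma^2/(1-2\kappa)$. For $t=0,\dots,m-1$, define $\psi_t$, $Q_{t+1}$ and $R_{t+1}$ by

$$\psi_t*\mathbf N(0,2R_t-Q_t)=\kappa\Phi_{F_{Q_t}},\qquad Q_{t+1}=\kappa\int\Phi_{F_{Q_t}}^2dF_{Q_t},\qquad R_{t+1}=\frac1\kappa\int\psi_t^2\,dF_{2R_t}. \tag{3.2}$$

Explicitly, $\psi_t$ is obtained from $\kappa\Phi_{F_{Q_t}}$ by multiplying each term of frequency $\omega$ by $\exp\{\omega^2(2R_t-Q_t)/2\}$. It is Lipschitz, and

$$\int\psi_t\,dF_{2R_t}=0,\qquad\int\psi_t'\,dF_{2R_t}=\kappa. \tag{3.3}$$

By Jensen's inequality and induction, $R_t>Q_t>0$.

The coefficients of the $\psi_t$ are continuous functions of $\sigma^2$ and of finitely many integrals of $e^{i\omega x}$ and $xe^{i\omega x}$ under $F$. These quantities are in turn continuous functions of the corresponding quantities for $F_{2R_0}$, whose variance is $\sigma^2/(1-2\kappa)$.

*The estimator.* We may take $n$ even, discarding one observation if necessary. Let $\pi$ have no fixed points. If $[1,X,\pi X]$ is not of full rank, put $T_\pi=\hat\gamma$. Otherwise let $\hat\gamma_1,\hat\gamma_2$ be the least squares coefficients of $X$ and $\pi X$, and let $r=P_\pi y$.

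Form $\hat\psi_t$ by substituting the empirical distribution of $r/(1-2\kappa)$ for $F_{2R_0}$. If the coefficients are undefined or exceed $n$ in norm, set them to zero. With $A=X/\sqrt p$ and $s^{-1}=\kappa r/(1-2\kappa)$, compute

$$v^t=r-(AA'+\pi AA'\pi)\sum_{0\le j<t}s^j+2s^{t-1},\qquad s^t=\hat\psi_t(v^t), \tag{3.4}$$

$$T_\pi=\hat\gamma_1-\hat\gamma_2+p^{-1/2}A'(I-\pi)\sum_{0\le j<m}s^j .$$

Let $T^{m,K}$ be the average of $T_\pi$ over $K$ fixed pairings, no two of which share a pair. Cyclic shifts between the two halves of the sample provide these when $K\le n/2$.

Replacing $r$ by $\pi r$ replaces every $s^t$ by $\pi s^t$. Hence $T^{m,K}$ is unbiased, by Lemma 1.1.

The iteration (3.4) is of message passing type [cf. Donoho and Montanari (2016)]. We use the state evolution theorem of Berthier, Montanari and Nguyen (2020), in the matrix-valued form of Gerbelot and Berthier (2023), as follows.

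Let $g_t:\mathbf R^{n\times J}\to\mathbf R^{n\times J}$, with $J$ fixed, be nonrandom and Lipschitz uniformly in $n$, with $|g_t(0)|^2=O(n)$. Suppose that $p^{-1}Eg_s(N)'g_t(\tilde N)$ converges whenever $(N,\tilde N)$ has i.i.d. centered Gaussian rows with a fixed covariance. Let $B^0$ have i.i.d. $\mathbf N(0,\Gamma_{00})$ rows independent of $A$. With $g_{-1}=0$, put

$$V^t=AB^t-g_{t-1}(V^{t-1}),\qquad B^{t+1}=A'g_t(V^t)-B^tD_t'. \tag{3.5}$$

Let $N^0,N^1,\dots$ have i.i.d. centered Gaussian rows with covariances

$$\Gamma_{0,t+1}=0,\qquad\Gamma_{s+1,t+1}=\lim p^{-1}Eg_s(N^s)'g_t(N^t).$$

Take $D_t=\lim p^{-1}\sum_iE\,\partial g_{t,i}(N^t)/\partial N^t_i$, where $i$ indexes rows. Suppose the $\Gamma_{tt}$ are nonsingular. Then $p^{-1}(B^s)'B^t\to\Gamma_{st}$ in probability. Also, any uniformly pseudo-Lipschitz function of $V^0,\dots,V^t$ differs by $o_p(1)$ from its expectation at $N^0,\dots,N^t$.

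Let $\mathbf F_M$ be the set of centered $F$ with $\sigma^2\ge1/M$ and fourth moment at most $M$.

LEMMA 3.1. *For fixed $m,K,M$, uniformly over $F\in\mathbf F_M$,*

$$|T^{m,K}-\gamma|^2\to Q_m+(2R_m-Q_m)/K\quad\text{in probability}.$$

PROOF. The set $\mathbf F_M$ is compact in the quadratic Wasserstein metric, and (3.2) is continuous on it. So it suffices to treat errors drawn from $F^{(n)}\to F$ in $\mathbf F_M$.

*A reference iteration.* Put $\psi_t(x)=\kappa x$ for $t<0$. For each pairing $\pi_k$, run from time $-L$ the recursion

$$v_k^t=u-Ab_k^t-\pi_kAc_k^t+2s_k^{t-1},\qquad s_k^t=\psi_t(v_k^t),$$

$$b_k^{t+1}=b_k^t+A's_k^t,\qquad c_k^{t+1}=c_k^t+A'\pi_ks_k^t, \tag{3.6}$$

with $s_k^{-L-1}=0$. Let $\Gamma(R,Q)$ be the covariance matrix of $(b_k,c_k)_{k\le K}$ in which all variances are $R$, distinct $b_k$ have covariance $Q$, and all other entries vanish. Start from independent Gaussian rows with covariance $\Gamma(R_0,Q_0)$. Put $(R_t,Q_t)=(R_0,Q_0)$ for $t<0$.

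Conditionally on $u$, this has the form (3.5) with $D_t=-I$. Indeed, if $V_k^b,V_k^c$ are the columns of $V^t$, then

$$v_k^t=u-V_k^b-\pi_kV_k^c,$$

and $g_t$ has columns $s_k^t$ and $\pi_ks_k^t$. The required limits are averages of terms involving at most two errors, and each error occurs in boundedly many terms. They converge by Chebyshev's inequality, and along subsequences they converge almost surely. Because $\pi_k$ has no fixed points, the row Jacobians are diagonal, and (3.3) shows that $-I$ is the correct value of $D_t$.

We claim that $\Gamma_{tt}=\Gamma(R_t,Q_t)$. Suppose this holds at time $t$, and replace $V^t$ by its Gaussian counterpart.

- Each $v_{k,i}$ has limiting law $F_{2R_t}$, so the next variances are $R_{t+1}$.
- For $k\ne l$, the rows $i,\pi_k(i),\pi_l(i)$ are distinct. Hence $v_{k,i}$ and $v_{l,i}$ share $u_i$ and a Gaussian component of variance $Q_t$. Their remaining components are independent, with variance $2R_t-Q_t$. By (3.2), the next covariance of $b_k$ and $b_l$ is $Q_{t+1}$.
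- Every other entry pairs two variables which involve distinct errors and uncorrelated Gaussian components. It vanishes by (3.3).

For $t<0$ the same computation gives $\kappa(\sigma^2+2R_0)=R_0$ and $\kappa(\sigma^2+Q_0)=Q_0$. This proves the claim, and hence

$$p^{-1}\Big|K^{-1}\sum_k(b_k^m-c_k^m)\Big|^2\to Q_m+(2R_m-Q_m)/K. \tag{3.7}$$

*The state at time zero.* Fix $k$ and omit it. Write $\approx$ for equality up to a vector whose squared norm divided by $n$ tends to zero in probability, as $n\to\infty$ and then $L\to\infty$.

During the linear steps, the limiting covariance $q_t$ of consecutive $b$'s, which is also that of consecutive $c$'s, satisfies $q_{t+1}=\kappa(\sigma^2+2q_t)$. Since $2\kappa<1$, it tends geometrically to $R_0$. Thus $b^0\approx b^{-1}$, $c^0\approx c^{-1}$ and $s^{-1}\approx s^{-2}$. By (3.6),

$$(1/\kappa-2)s^{-1}\approx u-Ab^0-\pi Ac^0,\qquad A's^{-1}\approx0,\qquad A'\pi s^{-1}\approx0.$$

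Also $1's^{-1}/n\to0$. These are approximate normal equations for regressing $u$ on $[p^{-1/2}1,A,\pi A]$.

The singular values of this matrix are bounded away from zero and infinity with probability tending to one. To see this, restrict $A$ to the two eigenspaces of $\pi$, removing the direction 1 from the first. The results are Gaussian matrices with $p$ columns and at least $n/2-1$ rows, and $\kappa<\frac12$. Therefore

$$b^0\approx\sqrt p(\hat\gamma_1-\gamma),\qquad c^0\approx\sqrt p\,\hat\gamma_2,\qquad s^{-1}\approx\kappa r/(1-2\kappa),\qquad u-Ab^0-\pi Ac^0\approx r.$$

*Comparison.* It follows that $v^0\approx r/(1-2\kappa)$, so the estimated coefficients are consistent. From time zero on, (3.4) and (3.6) are thus the same finite Lipschitz recursion, with asymptotically equal inputs and coefficients. Hence $\sqrt p(T_\pi-\gamma)\approx b^m-c^m$, and (3.7) completes the proof. □

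LEMMA 3.2. *The terminal value $Q_m$ in (3.2) tends to $Q^*$ as $m\to\infty$.*

PROOF. The function $f(Q)=\kappa/\mathbf I(F_Q)$ is continuous and nondecreasing on $[0,Q_0]$. By Lemma 2.1 the iterates remain in this interval. By that lemma and Dini's theorem, there are $\eta_m\to0$ such that

$$f(Q_t)\le Q_{t+1}\le f(Q_t)+\eta_m .$$

The first inequality gives $Q_t\ge Q^*$. If $Q^*<q\le Q_0$, there is $\eta>0$ with $f(Q)\le Q-2\eta$ on $[q,Q_0]$. Once $\eta_m<\eta$, the iterates decrease by at least $\eta$ at each step until they fall below $q$. By monotonicity of $f$, they then stay below $q$. □

PROOF OF THEOREM 3.1. Choose $K(m)$ so that $2R_m/K(m)\le1/m$ on $\mathbf F_m$. By Lemma 3.1 there are increasing integers $n_m\ge2K(m)$ such that, for $n\ge n_m$,

$$\sup_{F\in\mathbf F_m}\Pr\Big\{\big||T^{m,K(m)}-\gamma|^2-Q_m\big|>2/m\Big\}\le1/m .$$

Use $T^{m,K(m)}$ when $n_m\le n<n_{m+1}$, and $\hat\gamma$ when $n<n_1$. These choices do not involve $F$. Every $F$ satisfying Condition F lies in $\mathbf F_m$ for large $m$, and Lemma 3.2 applies. □

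## 4. The efficiency bound for general designs.

Consider the prediction loss $|\dot X(T-\gamma)|^2$, for which least squares has risk $p\sigma^2$. When $F$ is known, the Pitman estimator is minimax [Girshick and Savage (1951)]. Its risk is

$$R^*(X,F)=E\big|Z'\{u-E(u\mid Pu)\}\big|^2\ge p/\mathbf I(F).$$

THEOREM 4.1. *Let $F$ satisfy Condition L, and let $\varepsilon>0$. There is $n_0=n_0(\varepsilon,F)$ with the following property. If $n-2p\ge n_0$, then for Lebesgue-almost every $X$ there is an unbiased estimator $T$, depending on $F$ and differing from $\hat\gamma$ by a bounded statistic, such that for all $\alpha,\gamma$,*

$$E_F|\dot X(T-\gamma)|^2\le R^*(X,F)+\varepsilon n .$$

Condition L implies $\mathbf I(F)<\infty$. So when $p/n\to\kappa\in(0,\frac12)$, the smallest maximum risk at $F$ among unbiased estimators is asymptotic to the unrestricted minimax risk.

The proof compares both risks with that of polynomial estimators, in the spirit of the polynomial Pitman estimators of Kagan, Linnik and Rao (1973). For a subspace $V\subset\mathbf R^n$, let $\mathcal P_D(V)$ be the space of polynomials of degree at most $D$ in the forms $\xi'u$, $\xi\in V$. Write $\mathcal P_D$ when $V$ is the range of $P$. Let $\mathcal O_D\subset\mathcal P_D$ be the span of all $g(P_\pi u)$, where $\pi$ is a pairing and $g$ is a $\pi$-odd polynomial of degree at most $D$.

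LEMMA 4.1. *There is $N_D$, depending only on $D$, such that if $n\ge2p+2D+2$, then $\mathcal O_D$ has codimension at most $N_D$ in $\mathcal P_D$ for almost every $X$.*

PROOF. First let the columns of $X=X_0$ be the first $p$ coordinate vectors. Then $\mathcal P_D$ is spanned by products $q$ of at most $D$ differences $u_i-u_j$ with $i,j>p$.

Let $\tau$ transpose two indices exceeding $p$. At least $p$ indices exceeding $p$ occur in neither $q$ nor $\tau$. Extend $\tau$ to a pairing $\pi$ by exchanging $1,\dots,p$ with $p$ such indices. Then $[1,X_0,\pi X_0]$ has full rank. The range of $P_\pi$ consists of the vectors with zero sum which vanish on those $2p$ indices. Hence $q(u)-q(\tau u)$ is a $\pi$-odd polynomial in $P_\pi u$.

Transpositions generate all permutations of $\{p+1,\dots,n\}$. So, modulo these odd polynomials, $q$ depends only on its pattern of indices up to relabeling. Let $N_D$ be the number of patterns.

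Now vary $X$, using only the pairings for which $[1,X_0,\pi X_0]$ has full rank. Consider the polynomials $g(P_\pi u)-g(\pi P_\pi u)$, with $g$ a monomial of degree at most $D$. Their coefficients are rational functions of $X$, regular at $X_0$. A minor of their coefficient matrix which is nonzero at $X_0$ is nonzero almost everywhere. So their span has, almost everywhere, at least the dimension it has at $X_0$. The dimension of $\mathcal P_D$ is the same for all full-rank designs. □

For a random vector $w(u)\in\mathbf R^n$, let $\Pi_Dw$ be its coordinatewise projection onto $\mathcal P_D$ in $L^2(F^n)$. Put $e_D(w)=(n^{-1}E|w-\Pi_Dw|^2)^{1/2}$.

LEMMA 4.2. *Under Condition L, $e_D(E(u\mid Pu))\to0$ as $D\to\infty$, uniformly over all $n$, $p$ and $X$.*

PROOF. Let $\psi=\rho'$, and let $B$ be an independent Brownian motion in $\mathbf R^n$. Let $U$ and $\tilde U$ both solve

$$dU=-H\psi(U)\,dt+\sqrt2\,H\,dB,$$

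with $U_0=u$ and $\tilde U_0=Pu$. Given $Pu$, the process $U$ is the stationary Langevin diffusion for the conditional law of $u$. In particular $E(U_t\mid Pu)=E(u\mid Pu)$.

The difference $\Delta=U-\tilde U$ lies in the range of $H$, so

$$\frac d{dt}|\Delta|^2=-2\sum_i\{\psi(U_i)-\psi(\tilde U_i)\}\Delta_i .$$

Each summand is nonnegative, and $E|\Delta_0|^2\le n\sigma^2$. Hence, for any $t_0$, the expected sum is at most $n\sigma^2/(2t_0)$ at some time $t\le t_0$.

When $|U_i|\le M$ and $|\Delta_i|\ge\eta$, the $i$th summand is at least a constant $c(M,\eta)>0$. Writing $[\cdot]_M$ for truncation to $[-M,M]$, we obtain

$$n^{-1}E\big|[\tilde U_t]_M-U_t\big|^2\le\eta^2+\frac{2M^2\sigma^2}{t_0\,c(M,\eta)}+4\int_{|x|>M}x^2\,dF .$$

This can be made arbitrarily small by choices of $\eta$, $M$ and $t_0$ that do not involve the design.

Replace $\tilde U_t$ by its Euler approximation with $k$ steps. The drift is Lipschitz, so by Gronwall's inequality the mean squared error per coordinate is at most $C(t_0,F)/k$. Let $w(Pu,B)$ be the truncated Euler output. By Jensen's inequality, $E_Bw$ approximates $E(u\mid Pu)$ uniformly in the design. It remains to show that $e_D(w(\cdot,B))\to0$, uniformly in the design and in $B$.

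For fixed $B$, each Euler iterate is a Lipschitz function of $u$, with a constant depending only on $t_0$ and $F$. The product of log-concave laws $F^n$ satisfies a Poincaré inequality with a constant free of $n$ [Bobkov (1999)]. So all coordinates of the iterates have uniformly bounded variances, as do their projections $\Pi_D$.

Now $e_D$ is subadditive, is unchanged by constant shifts, and is not increased by $H$. Let $v$ be an iterate, and let $\phi$ be $\psi$ or the truncation. Apply Lemma A.1 to each coordinate of $\Pi_Dv$. For every $\eta>0$ this gives

$$e_{D'}(\phi(v))\le\operatorname{Lip}(\phi)\{e_D(v)+\eta\},$$

with $D'$ independent of the design and of $B$. Since $e_1(Pu)=0$, induction over the $k$ steps completes the proof. □

PROOF OF THEOREM 4.1. The coordinates $\ell_1,\dots,\ell_p$ of $Z'u$ are orthogonal in $L^2(F^n)$, each with squared norm $\sigma^2$. By Lemma 4.2 and Pythagoras' theorem, there is $D=D(\varepsilon,F)$ such that

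$$\sum_j\operatorname{dist}(\ell_j,\mathcal P_D)^2\le R^*(X,F)+\varepsilon n/2 .$$

Apply Bessel's inequality to each element of an orthonormal basis of $\mathcal P_D\ominus\mathcal O_D$. By Lemma 4.1, replacing $\mathcal P_D$ by $\mathcal O_D$ increases the left side by at most $\sigma^2N_D$.

The projection of $\ell_j$ onto $\mathcal O_D$ is a finite sum of odd polynomials $g(P_\pi y)$. Truncate each of them symmetrically, which preserves oddness, and call the sum $o_j$. Put

$$T=\hat\gamma-(\dot X'\dot X)^{-1/2}(o_1,\dots,o_p)' .$$

By Lemma 1.1, $T$ is unbiased and has constant risk $\sum_j\|\ell_j-o_j\|_2^2$. For a large enough truncation level this is at most $R^*+\varepsilon n/2+\sigma^2N_D+1$. Take $n_0\ge\max\{2D+2,\,2(\sigma^2N_D+1)/\varepsilon\}$. □

## 5. Practical remarks.

Unbiased estimators can be averaged over arbitrarily many independent samples with a common slope, even when the designs and error distributions differ, and no bias remains in the average. Theorem 2.1 shows that this need not cost efficiency.

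Our tuning constants were chosen for the proofs, and no simulations have been run. The pairings of Section 2 come from an existence argument, although any pairings meeting the checkable bound of Lemma 2.2 will serve. In Section 3, deconvolution can make $R_m$ very large, and with it the number of pairings required. Theorem 4.1 identifies an efficiency bound and does not supply a practical procedure. We claim no efficiency result for $n\le2p$, or for errors without a fourth moment.

## APPENDIX

**Polynomial approximation with bounds free of the dimension.** The difficulty in the next lemma is that the approximating polynomial must use only the forms $\xi'u$ with $\xi\in V$. The proof adapts the decomposition of Gaussian polynomials due to Kane (2017) and De and Servedio (2014).

LEMMA A.1. *Let $F$ be centered and have a log-concave density. Given $D$, $b$ and $\eta>0$, there is $D'$ with the following property. For every $n$, every $V\subset\mathbf R^n$, every $q\in\mathcal P_D(V)$ with variance at most $b$, and every 1-Lipschitz $\phi$, the $L^2(F^n)$ distance from $\phi(q)$ to $\mathcal P_{D'}(V)$ is at most $\eta$.*

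PROOF. *Wick polynomials.* For a symmetric tensor $c$, define $W(c)$ linearly by

$$\sum_dW(\xi^{\otimes d})/d!=e^{\xi'u}/Ee^{\xi'u}.$$

If $c\in V^{\otimes d}$, then $W(c)\in\mathcal P_d(V)$ and its leading coefficient tensor is $c$.

We use the diagram formula [Giraitis and Surgailis (1986)]. The $k$th cumulant of $W(c)$ is a sum over connected partitions of a $k\times d$ array having no block within a single row. Each term is a product of cumulants of $F$ times a contraction of $k$ copies of $c$, in which the indices of each block are equated and summed.

When every index occurs in at least two tensors, repeated use of the Cauchy–Schwarz inequality bounds a contraction by the product of their Euclidean norms. Thus $\|W(c)\|_2\le C|c|$. Constants in this proof do not depend on $n$.

For $d\ge2$, let $\|c\|_*$ be the largest operator norm obtained by splitting the indices of $c$ into two nonempty groups. We claim that for $k\ge3$,

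$$|\operatorname{cum}_kW(c)|\le C\|c\|_*|c|^{k-1}. \tag{A.1}$$

Merge two rows which share a block, summing over the blocks confined to those two rows. There are two cases.

- Some shared block also meets a third row. Fix its index. Each resulting slice of $c$ has norm at most $\|c\|_*$, so summing squares over that index bounds the norm of the merged tensor by $\|c\|_*|c|$.
- No shared block meets a third row. By connectedness, one of the two rows meets an unshared block. The merge is then a matrix product in which one factor is a submatrix of a splitting of $c$. The same bound holds.

The product bound for the remaining contraction gives (A.1).

We need two further facts. The leading tensor of a polynomial $q$ of degree $d$ has norm at most $C\|q\|_2$, as one sees by expanding $q$ in products of the orthogonal polynomials of $F$. Also, every $L^s$ norm of $q$ is at most $C(d,s)\|q\|_2$ [Carbery and Wright (2001)].

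*Passage to a limit.* Suppose the lemma fails. Then there are $n_j,V_j,q_j,\phi_j$ with

$$\operatorname{dist}(\phi_j(q_j),\mathcal P_j(V_j))>\eta.$$

We may assume $Eq_j=0$ and $\phi_j(0)=0$. Take all limits along a fixed nonprincipal ultrafilter. Then $\phi_j\to\phi$ locally uniformly.

Consider all sequences of polynomials over the $V_j$ with bounded degrees and bounded $L^2$ norms. They have consistent joint limit laws, with convergence of all moments. We may therefore regard their limits as random variables on one probability space. Call such a variable *light* if its absolute value has a finite exponential moment. Let $\mathcal G$ be the completed $\sigma$-field generated by the light variables.

We show by induction on the degree $d$ that every limit variable is $\mathcal G$-measurable. Those of degree at most one are light.

Let $d\ge2$, and let $(f_j)$ be a sequence with leading tensors $c=(c_j)$. Bounded sequences of symmetric tensors in $V_j^{\otimes d}$, modulo null sequences, form a Hilbert space under the limiting inner product. Consider the closed span of the symmetrized products $a\otimes a'$, where $a,a'$ are bounded sequences of symmetric tensors over $V_j$ of positive orders. Let $c^\perp$ be the component of $c$ orthogonal to this span.

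Taking for $a,a'$ the leading singular vectors of a splitting of $c_j^\perp$ shows that $\|c_j^\perp\|_*\to0$. By (A.1), the limit of $W(c_j^\perp)$ is normal, hence light.

For any $\delta>0$, we can write $c$ as the sum of $c^\perp$, finitely many symmetrized products $a\otimes a'$, and a remainder $c''$ of norm at most $\delta$. Then

$$f_j-W(c_j^\perp)-\sum W(a_j)W(a_j')-W(c_j'')$$

has degree less than $d$ and bounded norm. By the induction hypothesis, the limit of $f_j-W(c_j'')$ is $\mathcal G$-measurable. It lies within $C\delta$ in $L^2$ of the limit of $f_j$. Letting $\delta\to0$ completes the induction.

In particular, if $q$ is the limit of $q_j$, then $\phi(q)\in L^2(\mathcal G)$. A finite set of light variables has a joint exponential moment, so polynomials in light variables are dense in $L^2(\mathcal G)$. Choose one within $\eta/2$ of $\phi(q)$. The corresponding polynomials over $V_j$ have bounded degree. By convergence of moments, they lie within $\eta$ of $\phi_j(q_j)$ for infinitely many $j$. This is a contradiction. □

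## REFERENCES

BEAN, D., BICKEL, P. J., EL KAROUI, N. and YU, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Nat. Acad. Sci. U.S.A.* **110** 14563–14568.

BERAN, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* **2** 63–74.

BERTHIER, R., MONTANARI, A. and NGUYEN, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference* **9** 33–79.

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

BOBKOV, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27** 1903–1921.

CARBERY, A. and WRIGHT, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbf R^n$. *Math. Res. Lett.* **8** 233–248.

COX, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* **37** 271–288.

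DE, A. and SERVEDIO, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proc. 46th ACM Symp. Theory Comput.*

DONOHO, D. and MONTANARI, A. (2016). High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probab. Theory Related Fields* **166** 935–969.

GERBELOT, C. and BERTHIER, R. (2023). Graph-based approximate message passing iterations. *Inf. Inference* **12** 2562–2628.

GIRAITIS, L. and SURGAILIS, D. (1986). Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics* 21–71. Birkhäuser, Boston.

GIRSHICK, M. A. and SAVAGE, L. J. (1951). Bayes and minimax estimates for quadratic loss functions. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 53–73.

GUAN, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Ann. Statist.* **52**.

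HANSEN, B. E. (2022). A modern Gauss–Markov theorem. *Econometrica* **90** 1283–1294.

HUBER, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

HUBER, P. J. (1981). *Robust Statistics.* Wiley, New York.

KAGAN, A. M., LINNIK, YU. V. and RAO, C. R. (1973). *Characterization Problems in Mathematical Statistics.* Wiley, New York.

KANE, D. (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.* **45** 1612–1679.

LEI, L. and BICKEL, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* **108** 397–412.

LEI, L. and WOOLDRIDGE, J. (2022). What estimators are unbiased for linear models? arXiv:2212.14185.

MAMMEN, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* **17** 382–400.

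MARCUS, A. W., SPIELMAN, D. A. and SRIVASTAVA, N. (2018). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.* **47** 2488–2509.

MARCUS, A. W., SPIELMAN, D. A. and SRIVASTAVA, N. (2022). Finite free convolutions of polynomials. *Probab. Theory Related Fields* **182** 807–848.

NEWEY, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* **38** 301–339.

PORTNOY, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. *Ann. Statist.* **13** 1403–1417.

PORTNOY, S. (2022). Linearity of unbiased linear model estimators. *Amer. Statist.* **76** 372–375.

PORTNOY, S. and KOENKER, R. (1989). Adaptive $L$-estimation for linear models. *Ann. Statist.* **17** 362–381.

PÖTSCHER, B. M. and PREINERSTORFER, D. (2024). A comment on "A modern Gauss–Markov theorem." *Econometrica* **92**. Extended version, arXiv:2203.01425.

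SACKS, J. (1975). An asymptotically efficient sequence of estimators of a location parameter. *Ann. Statist.* **3** 285–298.

STEFANSKI, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18** 4335–4358.

STEIN, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 187–196.

STONE, C. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

WEN, K., WANG, T. and WANG, Y. (2025). Residual permutation test for regression coefficient testing. *Ann. Statist.* **53**.
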